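# When periodic vaccination is optimal against endemic diseases with reinfection risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider long-run vaccination in the Susceptible-Infected-Recovered-Infected (SIRI) model with partial immunity, births or waning immunity, a fixed level of protection, and basic reproduction number above one. The cost is linear in doses and in prevalence. First, we show that among schedules which use doses at the same average rate and keep the infection present, a constant vaccination rate gives the *highest* mean prevalence. Then, we determine the optimal long-run policy, starting from a first epidemic wave or, when elimination is feasible, from any state. It is no vaccination, or the largest useful constant rate, or a periodic bang-bang input with exactly one campaign per epidemic wave. When elimination is feasible, this campaign lies strictly within the declining phase of the wave. For slow turnover of immunity, the periodic case occurs on an interval of costs below the reinfection threshold, and never above it. In the same limit, we bound the largest factor by which periodic vaccination reduces mean prevalence at equal dose rate. The bounds are asymptotically sharp and diverge as the threshold is approached. Finally, for a leaky vaccine and arbitrarily many classes of natural immunity, no endemic equilibrium with an intermediate vaccination rate is optimal.

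## 1 Introduction

Many infections, COVID-19 among them, leave only partial immunity and remain in the population after their first wave. Since births and waning immunity keep producing susceptible individuals, vaccination must then continue indefinitely. A policy maker can deliver the doses steadily or concentrate them in campaigns, and it is natural to ask which is better.

For closed SIR epidemics with linear costs, optimal vaccination is known to be bang-bang [2, 3]; see [4] for recent work on the minimum-time problem. Maitra, Hota, Gupta and Hero [1] took up this question for the SIRI model, in which recovered and vaccinated individuals can be infected again. They excluded singular (intermediate) vaccination under compromised immunity and further inequalities on the costs. They left open both the case of partial immunity and the timing of the switches. For vaccination in an SIRS model, see [5].

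In the endemic setting, repeated campaigns were proposed under the name of pulse vaccination [6, 7]. However, in the homogeneous SIR model without seasonality, all periodic schedules with the same number of doses have the same reproduction number [8, 9]. The advantages of timing established in [8, 9, 10] come from seasonal transmission, and those in [11] from random extinction.

The motivation for this work is that reinfection breaks this tie. We study the model of [1] under partial immunity, adding births and waning. The model is deterministic and autonomous, and campaigns carry no fixed cost. The main contributions are as follows.

1. At a given average dose rate, constant vaccination is the worst persistent schedule (Theorem 3.1).
2. The optimal long-run cost is that of an extreme constant input or of a periodic input with one campaign per wave (Theorems 3.2 and 3.3). The periodic orbit can be reached from a first wave, and from any state if elimination is feasible. In the periodic case, the number of switches needed on a finite horizon grows at least linearly with the horizon (Corollary 3.4).
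3. For slow turnover, the reinfection threshold of Gomes, White and Medley [12] decides whether the periodic case occurs (Theorems 4.1 and 4.2). Below the threshold, the gain over constant vaccination at equal dose rate can be arbitrarily large.
4. The suboptimality of intermediate steady vaccination extends to leaky vaccines in models with many immunity classes (Proposition 3).

Several of our tools are known. Artstein and Bright [13, 14] proved that planar average-cost problems have periodic solutions under general conditions, possibly stationary or relaxed. Theorem 3.2 is of this type, and we prove the version we need. Removing a linear control cost by integration is Goh's device [15]. Gains from periodic inputs through convexity are studied in [16], and frequency tests for steady states in [17]. Our contribution is the analysis of the epidemic problem: the direction of the comparison, the single campaign and its timing, the threshold, and the size of the gain.

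The remainder of the paper is organized as follows. Section 2 introduces the model. Section 3 formulates the optimal control problem and establishes the existence and structure of its solutions. Section 4 determines when periodic vaccination is optimal. Section 5 evaluates the bounds, and Section 6 concludes.

## 2 Controlled SIRI epidemiological model

Let $S,I,R$ be the susceptible, infected and recovered fractions, with $S+I+R=1$. The infection and reinfection rates are $\beta$ and $\hat\beta$, and the recovery rate is $\gamma>0$. Births and deaths occur at rate $\mu\ge0$, and immunity wanes at rate $\omega\ge0$. The vaccination input $v$ is measurable with values in $[0,\bar v]$, where $\bar v>0$. The dynamics are

$$
\begin{aligned}
\dot S&=\mu+\omega R-\beta SI-\mu S-vS,\\
\dot I&=\beta SI+\hat\beta RI-(\gamma+\mu)I,\\
\dot R&=\gamma I+vS-\hat\beta RI-(\mu+\omega)R .
\end{aligned}\tag{1}
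$$

Write $\nu=\mu+\omega$ for the *turnover rate*, and put $\mathcal R_0=\beta/(\gamma+\mu)$ and $\mathcal R_1=\hat\beta/(\gamma+\mu)$. The reinfection threshold is $\mathcal R_1=1$. The following assumption is in force for (1) unless stated otherwise.

**Assumption 2.1.** $0<\hat\beta<\beta$, $\nu>0$ and $\mathcal R_0>1$.

*Remark 1.* For $\nu=0$, (1) is the model of [1] with its protection input $u_{\mathtt P}$ held constant and absorbed in $\beta$ and $\hat\beta$. The protection cost of [1] then only adds a constant and shifts the weight of infection.

Set $a=\beta-\hat\beta$ and $\delta=\gamma+\mu-\hat\beta$, so that $a>\max\{0,\delta\}$. The state $x=(S,I)$ satisfies

$$
\dot S=\nu(1-S)-\omega I-\beta SI-vS,\qquad \dot I=Ip,\qquad p:=aS-\delta-\hat\beta I. \tag{2}
$$

The set $\Delta=\{S\ge0,\ I>0,\ S+I\le1\}$ and its closure are positively invariant. Trajectories from $\Delta$ lie in its interior for $t>0$. All initial states are taken in $\Delta$. With $y=\log I$ we have $\dot y=p$, and $(y,p)$ are coordinates on $\Delta$.

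For $u\in[0,\bar v]$, define

$$
\begin{aligned}
s(I)&=(\delta+\hat\beta I)/a, & W_u(I)&=\nu-\omega I-(\nu+u+\beta I)s(I),\\
D_u(I)&=\nu+u+(\beta+\hat\beta)I, & Z_u&=S+\big((\nu+u)y+\beta I\big)/a .
\end{aligned}
$$

Substituting $S=s(I)+p/a$ in (2) gives $a\dot S=aW_v(I)-(\nu+v+\beta I)p$. Hence, for any input $v$ and any constant $u$,

$$
\dot p=aW_v(I)-D_v(I)p=aW_u(I)-D_u(I)p+a(u-v)S, \tag{3}
$$

$$
\dot Z_u=W_u(I)+(u-v)S. \tag{4}
$$

Each $W_u$ is a quadratic with leading coefficient $-\kappa$, where $\kappa=\beta\hat\beta/a>0$. It is strictly decreasing where $s\ge0$ and $I\ge 0$.

If $W_u(0)>0$, then $W_u$ has one negative root and one positive root $I_u$. Otherwise $\delta>0$ and $W_u<0$ on $(0,\infty)$, and we put $I_u=0$. In both cases $W_u(I)$ has the sign of $I_u-I$ for $I>0$. For $W:=W_0$ we have $W(0)=\nu(1-\delta/a)>0$, so

$$
W(I)=\kappa(I+b)(I_0-I),\qquad b>0,\quad I_0>0.
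$$

Let $v_{\rm el}=\nu(a-\delta)/\delta$ if $\delta>0$, and $v_{\rm el}=\infty$ otherwise. Then $I_u=0$ exactly when $u\ge v_{\rm el}$. Put $v_*=\min\{\bar v,v_{\rm el}\}$ and $\underline I=I_{\bar v}=I_{v_*}$. We say that *elimination is feasible* if $\underline I=0$.

**Proposition 1 (Constant inputs).** *Under $v\equiv u$, every trajectory converges to an equilibrium with prevalence $I_u$. The dose rate $uS$ tends to $W(I_u)$ if $u\le v_*$, and to a larger value otherwise. Moreover, $\underline I<I_0$, and $I_u$ ranges over $[\underline I,I_0]$.*

*Proof.* Suppose $I_u>0$. The function $E=p^2/2-a\int_{\log I_u}^yW_u(e^r)\,dr$ is proper, and $\dot E=-D_up^2$ by (3). LaSalle's principle gives $(I,p)\to(I_u,0)$. At this equilibrium $s(I_u)=S>0$ and $uS=W(I_u)$.

Suppose $I_u=0$. Then $\limsup S\le\nu/(\nu+u)\le\delta/a$, so $I\to0$ and $S\to\nu/(\nu+u)$. The limit of $uS$ increases with $u$ and equals $W(0)$ at $u=v_{\rm el}$.

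Finally, $W_{\bar v}(I_0)=-\bar v\,s(I_0)<0$ gives $\underline I<I_0$. The range of $I_u$ follows because $W_u$ is affine in $u$. ∎

A *cycle* is a periodic trajectory in $\Delta$ under a periodic input, with equilibria included. Any part of a trajectory in $\Delta$ with equal end points defines a cycle. We write $\langle\cdot\rangle$ for long-run time averages.

**Lemma 2.2 (Compact invariant set).** *Every initial state belongs to a compact positively invariant set $\mathcal K\subset\overline\Delta$ which contains all cycles. If $\underline I=0$, we take $\mathcal K=\overline\Delta$. If $\underline I>0$, we can take $\mathcal K\subset\Delta$.*

*Proof.* Let $\underline I>0$ and $z_*=(\nu+\bar v)(\log\underline I)/a$. If $Z_{\bar v}<z_*$, then $I<\underline I$, and $\dot Z_{\bar v}\geq W_{\bar v}(I)>0$ by (4). So $\mathcal K=\{x\in\Delta:Z_{\bar v}\ge\min\{z_*,Z_{\bar v}(x(0))\}\}$ has the required properties. ∎

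## 3 Optimal control problem

As in [1], each dose costs $c_{\mathtt V}>0$ and prevalence is weighted by $c_{\mathtt I}>0$. With $\theta=c_{\mathtt I}/c_{\mathtt V}$, the normalized cost is

$$
J_T(v)=\int_0^T(\theta I+vS)\,dt .
$$

We call an input *optimal* if $J_T(v)/T$ converges to $\inf_{v'}\liminf_{T\to\infty}J_T(v')/T$.

### 3.1 Equivalent formulation in terms of prevalence

Define the strictly concave quadratic $L(I)=\theta I+W(I)$. By (4) with $u=0$,

$$
J_T(v)=\int_0^TL(I)\,dt-Z_0(T)+Z_0(0). \tag{5}
$$

The function $Z_0$ is bounded above on $\Delta$. It is bounded along any trajectory with $\inf I>0$.

**Theorem 3.1 (Constant vaccination is the worst persistent schedule).** *Consider a trajectory with $\inf I>0$ for which $m=\langle I\rangle$ and $\langle I^2\rangle$ exist, for example a cycle. Then its dose rate $w=\langle vS\rangle$ exists, and*

$$
w=W(m)-\kappa\big(\langle I^2\rangle-m^2\big). \tag{6}
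$$

*Some constant input has the same long-run dose rate $w$. Its prevalence $m_c$ satisfies $m\le m_c\le I_0$, and $m<m_c$ whenever $\langle I^2\rangle>m^2$.*

*Proof.* Averaging (4) with $u=0$ gives (6). Since $\langle p\rangle=0$, we have $s(m)=\langle S\rangle\ge0$, so $W$ is strictly decreasing on $[m,\infty)$. Thus there is a unique $m_c\ge m$ with $W(m_c)=w$, and $m_c>m$ if the variance is positive. From $w\ge0$ we get $m_c\le I_0$. Also,

$$
W_{\bar v}(m_c)=w-\bar v\,s(m_c)\le w-\bar v\langle S\rangle\le0,
$$

so $m_c\ge\underline I$. Proposition 1 provides the constant input. ∎

*Remark 2.* Without reinfection, $\kappa=0$ and the variance term in (6) disappears. This is the endemic counterpart of the tie found in [8, 9].

### 3.2 Existence of an optimal control input

By Proposition 1 and concavity of $L$, the best long-run cost of a constant input is

$$
\rho_c=\min\{L(I_0),L(\underline I)\}.
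$$

It is attained by $v\equiv0$ or $v\equiv v_*$. By (5), a cycle has mean cost $\langle L(I)\rangle$. Put

$$
\rho=\min\Big\{\rho_c,\ \inf_{\text{cycles}}\langle L(I)\rangle\Big\}\ge0 .
$$

We use the following standard fact [18]. If $\Phi$ is a continuous self-map of a compact metric space and $f$ is continuous, then

$$
\lim_{n\to\infty}\ \min_x\ \frac1n\sum_{k<n}f(\Phi^kx)=\min_{\pi}\int f\,d\pi . \tag{7}
$$

Here $\pi$ ranges over the invariant probability measures, and some minimizer is ergodic.

**Theorem 3.2 (Existence).** *For every initial state and input, $\liminf J_T/T\ge\rho$. If $\rho=\rho_c$, then $v\equiv0$ or $v\equiv v_*$ is optimal. If $\rho<\rho_c$, then some cycle has mean cost $\rho$ and traverses a simple closed curve once per period.*

*Proof.* Let $X$ be the set of trajectories $[0,\infty)\to\mathcal K$, with the topology of locally uniform convergence. It is compact, since the dynamics are affine in $v$. Let $\Phi$ be the time-one shift and $f(x)=\int_0^1L(I)\,dt$, and denote the value in (7) by $\rho'$. Then

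$$
\int_0^TL(I)\,dt\ge\rho'T-o(T)\quad\text{uniformly on }X. \tag{8}
$$

Applying (8) to equilibria and cycles gives $\rho'\le\rho$. By (5), $\liminf J_T/T\ge\rho'$. If $\rho'=\rho_c$, we are done. So assume $\rho'<\rho_c$, and let $\pi$ be an ergodic minimizer.

*Almost every trajectory intersects itself.* Almost every $x$ is recurrent and has $\langle L(I)\rangle=\rho'$. It cannot have $I\equiv0$, since this requires $\underline I=0$ and gives the mean $L(0)\ge\rho_c$. If $I$ were nonincreasing, recurrence would make it constant. Then (3) would give $I\in[\underline I,I_0]$, and again $L(I)\ge\rho_c$. Hence $p(t_0)>0$ for some $t_0>0$.

All trajectories cross the segment $\Sigma=\{y=y(t_0),\ |p-p(t_0)|\le p(t_0)/2\}$ in the same direction. If $x$ were injective, its successive crossings of $\Sigma$ would be strictly monotone along $\Sigma$. This is the Jordan curve lemma of Poincaré–Bendixson theory, whose proof uses only injectivity and the common crossing direction. But recurrence yields later crossings that converge to $x(t_0)$, a contradiction.

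*Some cycle has mean $\rho'$.* Suppose every cycle has a larger mean. Let $X_N$ be the closed set of trajectories having a loop within $[0,N]$ on which $\int(L-\rho')\,dt\ge1/N$. These sets cover almost all of $X$, so $\pi(X_N)>0$ for some integer $N$. By Birkhoff's theorem, a typical trajectory has at least $\pi(X_N)T/N-o(T)$ disjoint such loops in $[0,T]$. Deleting them leaves an admissible trajectory of duration at most $T$ with

$$
\int(L-\rho')\,dt\le-\pi(X_N)T/N^2+o(T).
$$

This contradicts (8). Thus $\rho'=\rho$, and the infimum is attained.

*The cycle can be chosen simple.* Put $P=\rho-L$. This convex quadratic is negative on $[\underline I,I_0]$, so

$$
P(I)=\kappa(I-I_-)(I-I_+),\qquad I_-<\underline I<I_0<I_+ . \tag{9}
$$

Every cycle has $\int P\,dt\le0$, with equality exactly when its mean cost is $\rho$. We call such cycles optimal. A self-intersection splits an optimal cycle into two cycles, and both must be optimal.

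By (4), every cycle satisfies

$$
\langle W(I)\rangle\ge0\ge\langle W_{\bar v}(I)\rangle, \tag{10}
$$

so its prevalence meets $[\underline I,I_0]$. The prevalence of an optimal cycle must also leave $(I_-,I_+)$. Since $|\dot I|$ is bounded, optimal cycles have durations bounded away from zero. Therefore a given optimal cycle contains a shortest loop, and this loop is simple. ∎

### 3.3 Structure of optimal control inputs

A *campaign* is a maximal interval with $v=\bar v$, and a *pause* is a maximal interval with $v=0$.

**Theorem 3.3 (One campaign per wave).** *Suppose $\rho<\rho_c$, and consider any optimal cycle that traverses a simple closed curve once per period.*

1. *Each period consists of one campaign and one pause. The prevalence has one rising phase and one falling phase.*
2. *If elimination is feasible, the campaign lies strictly inside the falling phase. It starts with $I>I_+$ and ends with $I<I_+$, where $I_+>I_0$ is defined in (9).*
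3. *If $R(0)=0$, or if elimination is feasible, the cycle can be reached in finite time. Reaching it and then following it is an optimal policy.*

*Proof.* **Step 1: necessary conditions.** The cycle lies in the interior of $\Delta$. It minimizes $-\int_0^TP\,dt$ subject to $x(0)=x(T)$, with the end point and $T$ free. We apply the maximum principle [19, Ch. 8] in the coordinates $(S,y)$. It gives $\lambda_0\in\{0,1\}$ and periodic co-states $(\lambda,q)$, with $(\lambda_0,\lambda(t),q(t))\ne0$ for all $t$, such that $v$ minimizes

$$
H=-\lambda_0P(I)+\lambda\dot S+qp,
$$

the minimum is identically zero, and

$$
\dot\lambda=(\nu+v+\beta I)\lambda-aq,\qquad
\dot q=I\big(\lambda_0P'(I)+(\omega+\beta S)\lambda+\hat\beta q\big). \tag{11}
$$

Thus $v=\bar v$ where $\lambda>0$, and $v=0$ where $\lambda<0$. Since $v\lambda=\bar v\max\{\lambda,0\}$, both co-states are $C^1$. Eliminating $q$ from $H=0$ gives

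$$
p\dot\lambda=a\big(\lambda W_v(I)-\lambda_0P(I)\big). \tag{12}
$$

Suppose $\lambda=\dot\lambda=0$ at $t_0$. Then $q=0$ there, so $\lambda_0=1$ and $P=0$. By (9), $P'\ne0$ at this point. Now (11) gives

$$
\dot\lambda(t)=-a\,(IP')|_{t_0}\,(t-t_0)+o(|t-t_0|).
$$

So the zero is isolated, and $\lambda$ does not change sign at it. Consequently, $\lambda$ has finitely many zeros per period. The input is bang-bang and switches exactly at the simple zeros of $\lambda$. By Proposition 1, it switches at least twice.

**Step 2: one wave.** The arcs between switches are analytic and are not equilibria, so $p$ has finitely many zeros. Consider a line $y=\text{const}$ that avoids them. Adjacent crossings of this line by a simple closed curve have opposite directions. But the direction of a crossing is the sign of its coordinate $p$ on the line. Hence there are at most two crossings. It follows that $I$ increases strictly from a trough to a peak, and then decreases strictly to the trough.

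**Step 3: the case $\lambda_0=1$.** At a switch, $\dot\lambda\ne0$ and $p\dot\lambda=-aP$. A campaign starts when $\dot\lambda>0$ and stops when $\dot\lambda<0$. The period therefore splits into the following regions, listed in cyclic order. Some of them may be empty.

| Region | Phase | Prevalence | Possible switch |
|---|---|---|---|
| 1 | rising | $I\le I_-$ | stop |
| 2 | rising | $I_-<I<I_+$ | start |
| 3 | rising | $I\ge I_+$ | stop |
| 4 | falling | $I\ge I_+$ | start |
| 5 | falling | $I_-<I<I_+$ | stop |
| 6 | falling | $I\le I_-$ | start |

At a switch, $p=0$ holds exactly when $I=I_\pm$. By (3), such a point is the peak if $I=I_+$, and the trough if $I=I_-$. We assign it to region 3 or 4, respectively 1 or 6, according to its type.

Starts and stops alternate, so each region holds at most one switch. Suppose there are more than two switches. Then they occupy all six regions, or four regions separated by odd cyclic gaps, which must be $1,1,1,3$. In either case there are successive switches in regions $(3,4)$ or in regions $(6,1)$. We exclude both possibilities.

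On an arc with $v\equiv u$, differentiating (11) gives

$$
\ddot\lambda=D_u\dot\lambda+aI\,(\lambda W_u'-P').
$$

Where $W_u\ne0$, we eliminate $\lambda$ by (12) and obtain

$$
\ddot\lambda=\Big(D_u+\frac{IpW_u'}{W_u}\Big)\dot\lambda-aI\,W_u\Big(\frac P{W_u}\Big)'. \tag{13}
$$

Switches in $(3,4)$ bound a pause on which $I\ge I_+$, and hence $W<0$. Since $P(-b)=\rho+\theta b>0$ and $-b<I_+$, we have $-b<I_-$. In the expression

$$
\frac PW=-\frac{I-I_+}{I-I_0}\cdot\frac{I-I_-}{I+b},
$$

both fractions have positive derivatives. The first is nonnegative and the second is positive. So $(P/W)'<0$, and the forcing term $-aIW(P/W)'$ in (13) is negative. As $\dot\lambda<0$ when the pause begins, $\dot\lambda$ remains negative. This contradicts $\dot\lambda>0$ at its end.

Switches in $(6,1)$ bound a campaign on which $0<I\le I_-<\underline I$. Then $W_{\bar v}=\kappa(I+\bar b)(\underline I-I)>0$ for some $\bar b>0$, and

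$$
\frac P{W_{\bar v}}=\frac{I_--I}{\underline I-I}\cdot\frac{I_+-I}{I+\bar b}
$$

has a negative derivative. The forcing term in (13) is now positive. So $\dot\lambda$ remains positive throughout the campaign, which is again a contradiction. Hence there are exactly two switches.

**Step 4: the case $\lambda_0=0$.** Here all zeros of $\lambda$ are simple, and (12) gives $p=0$ at each switch. Inside an arc, $p=0$ would force $W_v=0$ and make the arc an equilibrium. So $p$ vanishes exactly at the ends of each arc, where $\dot p=aW_v$ takes opposite signs. Thus every pause crosses $I_0$ and every campaign crosses $\underline I$. In particular, $\underline I>0$.

A rising pause ends above $I_0$, where $W_v<0$ for both inputs, so it is followed by a falling campaign. A falling campaign ends below $\underline I$, so it is followed by a rising pause. Hence either all pauses rise and all campaigns fall, or the reverse holds. In both cases the only switches are the peak and the trough. This completes the proof of item 1.

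**Step 5: timing.** Let $\underline I=0$. Then $\lambda_0=1$, $I_-<0$, and $W_{\bar v}<0$ along the cycle. Since $\int P\,dt=0$, the peak exceeds $I_+$. At the peak, (12) gives $\lambda W_v=P>0$, so $\lambda<0$.

The trough is at most $I_0$ by (10), so there $\lambda W_v=P<0$ and $\lambda\ne0$. If $\lambda>0$, then $\dot p=aW_{\bar v}<0$, which is impossible at a trough. Thus the campaign lies strictly inside one phase.

Multiply (3), with $u=0$, by $p$ and integrate over a period. This gives

$$
\int D_0\,p^2\,dt=-a\int vSp\,dt .
$$

The left side is positive, so the campaign lies in the falling phase. Its switches are in regions 4 and 5, which proves item 2.

**Step 6: reaching the cycle.** The cycle is not constant, so (10) gives $\min I<I_0$ and $\max I>\underline I$. Choose $\ell\in(\underline I,I_0)$ such that the cycle crosses $I=\ell$ once with $p>0$ and once with $p<0$. The point $(I,p)=(\ell,0)$ lies inside the curve. By Proposition 1, it is globally attracting under some constant input. This input therefore steers every exterior point onto the curve in finite time.

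A state with $R=0$ lies on the boundary of $\Delta$, so it is exterior. If $\underline I=0$, applying $\bar v$ takes any state below the trough, and hence to the exterior. Optimality follows from Theorem 3.2. ∎

**Corollary 3.4 (Finite horizons).** *Suppose $\rho<\rho_c$, and that $R(0)=0$ or elimination is feasible. There is $c>0$ such that, for all large $T$, no piecewise constant input with fewer than $cT$ pieces minimizes $J_T$.*

*Proof.* Let $\varepsilon=(\rho_c-\rho)/2$. Apply (7) to the time-one map on $[0,\bar v]\times\mathcal K$ that keeps the input constant. By Proposition 1, every orbit has $\langle L\rangle\ge\rho_c$. Hence there is a constant $C$ such that $\int_0^tL\,dt'\ge(\rho_c-\varepsilon)t-C$ for all these orbits and all $t\geq0$.

By (5), an input with $N$ pieces costs at least $(\rho+\varepsilon)T-CN-O(1)$. The policy of Theorem 3.3 costs $\rho T+O(1)$. ∎

## 4 Optimality of periodic vaccination

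It remains to decide when $\rho<\rho_c$, and how much can then be gained. With $m$ and $m_c$ as in Theorem 3.1, define

$$
G=\sup_{\text{cycles}}\frac{m_c}{m}.
$$

This is the largest factor by which a periodic schedule reduces mean prevalence at equal dose rate.

### 4.1 Cost thresholds

**Proposition 2.** *Suppose elimination is feasible, and put $\theta^*=W(0)/I_0=\kappa b$. There are thresholds $0\le\theta_0\le\theta^*\le\theta_1<\infty$ with the following properties.*

- *The input $v\equiv0$ is optimal exactly when $\theta\le\theta_0$.*
- *The input $v\equiv v_{\rm el}$ is optimal exactly when $\theta\ge\theta_1$.*
- *For $\theta_0<\theta<\theta_1$ we have $\rho<\rho_c$, so Theorem 3.3 applies.*

*If $\theta_1>\theta^*$, then $\theta_0<\theta^*$. Moreover,*

$$
\theta_1=\sup_{\text{cycles}}\frac{W(0)-w}{m},\qquad \kappa(b-I_0)\,G\le\theta_1\le\theta^*G . \tag{14}
$$

*Proof.* The function $\rho(\theta)$ is the infimum of $\theta m+w$ over cycles and the pair $(m,w)=(0,W(0))$. Since $0\le m\le I_0$, it is continuous and nondecreasing, and $\rho(\theta)-\theta I_0$ is nonincreasing. The two constant inputs cost $\theta I_0$ and $W(0)$, and these costs agree at $\theta^*$. This gives the thresholds and the formula for $\theta_1$. If $\theta_1>\theta^*$, then $\rho(\theta^*)<W(0)=\theta^*I_0$, so $\theta_0<\theta^*$.

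By (6), $W(0)-w=\kappa(b-I_0)m+\kappa\langle I^2\rangle$, so $\theta_1$ is finite. Also,

$$
W(0)-w=\kappa m_c(b-I_0+m_c),\qquad 0<m_c\le I_0 .
$$

Since $\kappa(b-I_0)=-W'(0)>0$, the inequalities in (14) follow. ∎

The last display also shows that, for $\theta^*<\theta<\theta_1$, every optimal cycle has $m_c/m>\theta/\theta^*$. Indeed, $\theta m<W(0)-w\le\theta^*m_c$.

### 4.2 Below the reinfection threshold

We now fix $\beta,\hat\beta,\gamma,\bar v$ and let $\nu=\mu+\omega\to0$. This describes an infection that is short compared with the lifetime and with the duration of immunity. Let $r_0=\beta/\gamma$ and $r_1=\hat\beta/\gamma$ be the limits of $\mathcal R_0$ and $\mathcal R_1$.

For $r_1<1<r_0$, let $z$ be the unique positive solution of

$$
1-e^{-r_0z}=\frac{1-e^{-r_1z}}{r_1}. \tag{15}
$$

This is the final size relation for an outbreak with reinfection; compare [20]. Put

$$
\xi=\frac{r_1(r_0-r_1)}{r_0(1-r_1)},\qquad
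G_-=\frac{\xi\,(1-e^{-r_0z})}{r_1z},\qquad
G_+=\frac{\xi}{\log(1+\xi)} .
$$

**Theorem 4.1.** *Let $0<\hat\beta<\gamma<\beta$. For small $\nu$, elimination is feasible, and $\theta^*\to\beta(\gamma-\hat\beta)/a$ as $\nu\to0$. Moreover,*

$$
1<G_-\le\liminf_{\nu\to0}G\le\limsup_{\nu\to0}G\le G_+,
$$

*and the same bounds hold for $\theta_1/\theta^*$. In particular, periodic vaccination is optimal, and strictly better than every constant input, on an interval of costs whose length stays bounded away from zero.*

*The ratio $G_-/G_+$ tends to $1$ as $r_0\to\infty$ with $r_1$ fixed. It also tends to $1$ as $r_1\uparrow1$ with $r_0$ fixed, and in that limit*

$$
G_\pm\sim\frac{1-1/r_0}{(1-r_1)\log\frac1{1-r_1}}\longrightarrow\infty .
$$

*Proof.* We have $v_{\rm el}\to0$. Since $W(I)\le\nu-\beta\delta I/a$, we also have $I_0\to0$. Further,

$$
\kappa(b-I_0)=\omega+\frac{\beta\delta+\nu\hat\beta}{a}.
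$$

This gives the limit of $\theta^*$. By (14), $G=(1+o(1))\,\theta_1/\theta^*$, so it suffices to estimate $\theta_1$.

**A single outbreak.** Set $\nu=0$ and $v=0$, and use the variable $\tau=\int I\,dt$. System (2) becomes linear:

$$
\frac{dS}{d\tau}=-\beta S,\qquad \frac{dI}{d\tau}=aS-\delta-\hat\beta I .
$$

The solution from $(1,0)$ is $S=e^{-\beta\tau}$ and $I=F(\tau)$, where

$$
F(\tau)=1-e^{-\beta\tau}-(1-e^{-\hat\beta\tau})/r_1 .
$$

Here $F'(0)=\beta-\gamma>0$, $F'$ has one zero, and $F(\infty)<0$. So $F$ has a unique positive zero $\tau_*=z/\gamma$, and $F'(\tau_*)<0$. Integrating the equation for $I$ gives

$$
\theta_{\rm out}:=\frac1{\tau_*}\int_0^{\tau_*}\beta s(F)\,d\tau=\frac{1-e^{-\beta\tau_*}}{\tau_*}=G_-\,\frac{\beta(\gamma-\hat\beta)}a .
$$

Since $s(F)>s(0)$ on $(0,\tau_*)$, we obtain $G_->1$.

**Lower bound.** Fix $0<\theta<\theta_{\rm out}$. Put

$$
\varepsilon=(\theta_{\rm out}-\theta)\tau_*,\qquad \sigma=-F'(\tau_*)/2,\qquad \alpha=\beta-\gamma,\qquad k=3+4\beta/\alpha .
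$$

Note that $\sigma<(\gamma-\hat\beta)/2$. There is a constant $M$, independent of small $\nu$, such that $|L(I)-L(0)|\le MI$ on $[0,1]$. Let

$$
\Gamma=\{x\in\Delta:\ I=\eta,\ 1-S\le k\eta\}.
$$

We choose first $\eta$ small, and then $\nu$ small. We steer each point of $\Gamma$ back to $\Gamma$ in three stages.

*(a) Outbreak.* Take $v=0$. When $\nu=0$, we have $L(I)-L(0)=I(\theta-\beta s(I))$. As $\eta\to0$, the solutions of the linear system from $\Gamma$ converge in $C^1$ on bounded intervals to the one above. Their first zeros of $I$, which correspond to $t=\infty$, converge to $\tau_*$. So for small $\eta$, each point of $\Gamma$ has a time $T_1$ with

$$
\int_0^{T_1}\big(L(I)-L(0)\big)dt<-\frac\varepsilon2,\qquad I(T_1)<\eta,\qquad aS(T_1)-\delta<-\sigma .
$$

By continuous dependence and compactness of $\Gamma$, the same holds for all small $\nu>0$, with $T_1$ bounded on $\Gamma$. For such a $\nu$, choose $T_2$ with $e^{-\nu T_2}\le\eta$. Then choose $\zeta>0$ below all the values $I(T_1)$ and such that $\zeta e^{\beta T_2}\le\eta/2$.

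*(b) Campaign.* Take $v=\bar v$ until $I=\zeta$. Since $\dot S\le\nu-\bar vS$, the inequality $aS-\delta\le-\sigma$ persists when $\nu$ is small. Thus $p\le-\sigma$. This stage has bounded duration, and on it $\int I\,dt\le\eta/\sigma$.

*(c) Pause.* Take $v=0$ and put $N=1-S$. For $\omega\le\beta$ we have $\dot N\le-\nu N+2\beta I$, and always $p\le\beta$. During the first $T_2$ units of time, therefore, $I\le\eta/2$ and $\int I\,dt\le\eta/(2\beta)$. At the end of this time, $N\le2\eta$.

Afterwards, as long as $I\le\eta$ and $N\le k\eta$,

$$
p=\alpha-\mu-aN-\hat\beta I\ge\alpha/2 .
$$

This part adds at most $2\eta/\alpha$ to $\int I\,dt$. Hence $N\le2\eta+4\beta\eta/\alpha<k\eta$, so the bound on $N$ is never reached. The trajectory thus returns to $\Gamma$ in bounded time.

Stages (b) and (c) add at most $M\eta\,(1/\sigma+1/(2\beta)+2/\alpha)$ to $\int(L(I)-L(0))\,dt$. This is less than $\varepsilon/4$ for small $\eta$. Repeating the three stages gives a trajectory with $\inf I>0$ and, by (5), with $\limsup J_T/T<L(0)=W(0)$. Theorem 3.2 yields $\rho<W(0)$, so $\theta<\theta_1$. Hence $\liminf\theta_1\ge\theta_{\rm out}$.

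**Upper bound.** On any cycle $\langle Ip\rangle=0$, so

$$
W(0)-w=\Big(\omega+\frac{\nu\hat\beta}a\Big)m+\beta\langle SI\rangle . \tag{16}
$$

Put $j=aSI$ and $g(r)=1/(\delta+\hat\beta r)$. Then $g(I)\dot I=jg(I)-I$, so $m=\langle jg(I)\rangle$.

Fix $\eta>0$ and let $Y_*=a/\beta+\eta$. Let $\bar g$ be the mean of $g$ over $[\eta,\eta+Y_*]$. We claim that, for small $\nu$, every cycle satisfies

$$
\big\langle j\,(g(I)-\bar g)\big\rangle\ge0. \tag{17}
$$

Where $I\le\eta$, the integrand is nonnegative because $g$ is decreasing. For small $\nu$ we have $I_0<\eta$. By (10), the rest of the cycle then consists of excursions $(t_1,t_2)$ above $\eta$, with $I=\eta$ at both ends.

On such an excursion, (4) gives $\int W\,dt\ge S(t_2)-S(t_1)\ge-1$. On the other hand, $W\le-\beta\delta\eta/(2a)$ there when $\nu$ is small. Therefore $t_2-t_1\le2a/(\beta\delta\eta)$. By (2), for small $\nu$,

$$
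Y(t):=\int_{t_1}^tj\,dt'\le\frac a\beta\big(1+\nu(t_2-t_1)\big)\le Y_* .
$$

Since $\dot I\le j$, we have $I\le\eta+Y$. Consequently,

$$
\int_{t_1}^{t_2}j\,(g(I)-\bar g)\,dt\ge\int_0^{Y(t_2)}\big(g(\eta+r)-\bar g\big)\,dr\ge0 .
$$

The last integral is nonnegative because it is concave in its upper limit and vanishes at $0$ and at $Y_*$. This proves (17), which says that $m\ge a\bar g\langle SI\rangle$.

By (14) and (16), $\theta_1\le\beta/(a\bar g)+O(\nu)$. Letting $\nu\to0$ and then $\eta\to0$ gives

$$
\limsup\theta_1\le\frac{\hat\beta}{\log(1+\xi)}=G_+\,\frac{\beta(\gamma-\hat\beta)}a .
$$

**Asymptotics.** Rewrite (15) as $e^{-r_1z}=1-r_1+r_1e^{-r_0z}$. As $r_0\to\infty$, $z$ increases and $e^{-r_0z}\to0$. So $r_1z$ and $\log(1+\xi)$ both tend to $-\log(1-r_1)$.

As $r_1\uparrow1$, we have $z\to\infty$, since the limiting form of $F$ is positive on $(0,\infty)$. Then $e^{-r_0z}=o(e^{-r_1z})$. So $r_1z$ and $\log(1+\xi)$ both equal $-\log(1-r_1)+O(1)$. The stated limits follow. ∎

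### 4.3 Above the reinfection threshold

**Theorem 4.2.** *Fix $\gamma<\hat\beta<\beta$ and $\bar v$. If $\nu$ is small enough, then for every $\theta>0$ and every initial state, $v\equiv0$ or $v\equiv\bar v$ is optimal.*

*Proof.* For small $\nu$ we have $\delta<0$, so $v_*=\bar v$ and $\underline I>0$. By Theorem 3.2 and concavity of $L$, it suffices to show that every cycle has $\underline I\le I\le I_0$.

Let $I^\circ=1-\gamma/\hat\beta$. At the extrema of $I$ on a cycle, $\hat\beta I=aS-\delta$. Hence $I\ge-\delta/\hat\beta$. Next, $\dot S\le\nu-\beta S\min I$ gives $S=O(\nu)$. Using the relation at the peak, we get $I=I^\circ+O(\nu)$. This holds uniformly over all cycles, including the equilibria.

For $u=0$, let $h=y-\log I_0$. For $u=\bar v$, let $h=\log\underline I-y$. In both cases (3) gives

$$
\ddot h+D_u\dot h+Qh\le0,\qquad Q=-\frac{aW_u(I)}{y-\log I_u},
$$

where $Q$ is extended continuously at $I=I_u$. As $\nu\to0$, uniformly over cycles,

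$$
D_u\to2k:=(u+\beta I^\circ)+\hat\beta I^\circ,\qquad Q\to(u+\beta I^\circ)\,\hat\beta I^\circ<k^2 .
$$

The inequality is strict because $u+\beta I^\circ>\hat\beta I^\circ$. So $0<Q\le k(D_u-k)$ for small $\nu$.

Put $\chi=\dot h+kh$ and $M=\max\chi$. Evaluating $\chi$ at the maximum of $h$ gives $h\le M/k$. Therefore

$$
\dot\chi\le-(D_u-k)\chi+\big(k(D_u-k)-Q\big)h\le(D_u-k)(M-\chi)-QM/k .
$$

If $M>0$, then $\chi$ is strictly decreasing in a neighborhood of a point where it is maximal. This is impossible, so $M\le0$ and $h\le0$. ∎

### 4.4 Other forms of immunity

Model (1) identifies vaccine-induced immunity with natural immunity. We now separate them. Let $V$ be a vaccinated class with infection rate $\beta_V$, and let $\mathbf r\in\mathbb R^n_+$ collect $n$ classes of natural immunity:

$$
\begin{aligned}
\dot V&=vS-(\nu_V+\beta_VI)V, & \dot{\mathbf r}&=(A-IB)\mathbf r+\gamma I\mathbf e,\\
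\dot I&=I\big(\beta S+\beta_VV+\mathbf 1^{\top}B\mathbf r-\gamma-\mu\big), & S&=1-I-V-\mathbf 1^{\top}\mathbf r .
\end{aligned}\tag{18}
$$

Here $\nu_V\ge\mu>0$, $B$ is a nonnegative diagonal matrix, and $\mathbf e$ is a probability vector. The matrix $A$ describes transitions between classes, waning and deaths. Its off-diagonal entries are nonnegative, and its column sums are at most $-\mu$.

**Proposition 3.** *Let $0<\beta_V<\beta$. Consider an equilibrium of (18) with $S,I,V>0$ and vaccination rate in $(0,\bar v)$. There are periodic solutions arbitrarily close to it with the same mean prevalence and a strictly smaller dose rate.*

*Proof.* Let $m$, $\bar{\mathbf r}$ and $\bar w$ be the equilibrium values of $I$, $\mathbf r$ and $vS$. Prescribe $I=m+\varepsilon\cos\Omega t$ with $0<\varepsilon<m/2$. The propagator of $A-IB$ is nonnegative and contracts the $\ell^1$ norm at rate at least $\mu$. So the equation for $\mathbf r$ has a unique periodic solution, and this solution is nonnegative.

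The difference $\tilde{\mathbf r}=\mathbf r-\bar{\mathbf r}$ satisfies

$$
\dot{\tilde{\mathbf r}}=(A-IB)\tilde{\mathbf r}+\varepsilon\cos(\Omega t)\,\mathbf h,\qquad \mathbf h=\gamma\mathbf e-B\bar{\mathbf r}.
$$

Subtracting $(\varepsilon/\Omega)\sin(\Omega t)\mathbf h$ leaves a forcing of size $O(\varepsilon/\Omega)$, so $\tilde{\mathbf r}=O(\varepsilon/\Omega)$. Averaging gives $(A-mB)\langle\tilde{\mathbf r}\rangle=B\langle(I-m)\tilde{\mathbf r}\rangle$. Hence $\langle\tilde{\mathbf r}\rangle$ and $\langle I\tilde{\mathbf r}\rangle$ are $O(\varepsilon^2/\Omega)$.

Define $V$ from the equation for $I$, that is, by

$$
(\beta-\beta_V)V=\beta(1-I)-\gamma-\mu-\mathbf 1^{\top}(\beta\,\mathrm{Id}-B)\mathbf r-\dot I/I .
$$

Define $v$ from the equation for $V$. The dose rate is $w=\langle(\nu_V+\beta_VI)V\rangle$, and the terms containing $\dot I$ average to zero. Thus

$$
(\beta-\beta_V)(w-\bar w)=-\tfrac12\beta\beta_V\varepsilon^2+O(\varepsilon^2/\Omega).
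$$

Fix $\Omega$ so large that this is negative. For small $\varepsilon$ we have $S,V>0$ and $0<v<\bar v$. ∎

*Remark 3.* The condition $\beta_V>0$ cannot be dropped. Take $\beta_V=0$, $n=1$, $A=-\nu_V$ and $B=\hat\beta\in(0,\beta)$. On a periodic solution with $I>0$, the scalar $R=\mathbf r$ stays below $\gamma/\hat\beta$. Dividing its equation by $\gamma-\hat\beta R$ and averaging gives $m=\langle\nu_VR/(\gamma-\hat\beta R)\rangle$. By Jensen's inequality, for given $m$ the mean $\langle R\rangle$ is largest when $R$ is constant. Since

$$
\beta w=\nu_V\big(\beta(1-m)-\gamma-\mu-(\beta-\hat\beta)\langle R\rangle\big),
$$

an equilibrium then uses the fewest doses among periodic solutions with its mean prevalence.

### 4.5 Practical implication of theory

In model (1), the mean rate of first infections on a cycle is $\beta\langle SI\rangle=\beta(\delta m+\hat\beta\langle I^2\rangle)/a$. At fixed mean prevalence, this rate grows with the variance of $I$. Concentrated waves therefore contain more first infections and fewer reinfections. Each first infection supplies the immunity that a dose would otherwise have to supply. When elimination is feasible, the optimal cycle exploits this by letting the wave rise and vaccinating while it recedes.

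These conclusions concern mean prevalence and linear costs. By Theorem 3.3, when elimination is feasible the optimal waves peak above the unvaccinated endemic level. The schedules built in Theorem 4.1 also pass through very deep troughs. A cost for hospital overload, imported cases, or random extinction could therefore change the preferred policy.

## 5 Numerical results

Table 1 evaluates the explicit bounds of Theorem 4.1, with $G_-$ rounded down and $G_+$ rounded up. They apply in the limit of slow turnover. No proof depends on these values.

**Table 1.** Bounds on the gain $G$ and on the ratio $\theta_1/\theta^*$.

| $r_0$ | $r_1$ | $\xi$ | $z$ | $G_-$ | $G_+$ |
|---|---|---|---|---|---|
| 4 | 0.50 | 0.875 | 1.378 | 1.26 | 1.40 |
| 4 | 0.80 | 3.200 | 2.010 | 1.98 | 2.23 |
| 4 | 0.95 | 14.49 | 3.153 | 4.83 | 5.29 |
| 15 | 0.80 | 3.787 | 2.012 | 2.35 | 2.42 |

In the second row, immunity reduces susceptibility by 80%. At suitable dose rates, periodic vaccination then roughly halves the mean prevalence. A comparison of constant inputs would recommend elimination once $\theta$ exceeds $\theta^*$. Periodic vaccination in fact remains cheaper up to about twice that value.

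## 6 Conclusions and future work

We studied long-run vaccination with linear costs in the endemic SIRI model with partial immunity. A constant rate is the worst persistent way to spend a given flow of doses. Starting from a first wave, or from any state when elimination is feasible, an optimal policy is an extreme constant rate or is eventually periodic with one campaign per wave. For slow turnover, the periodic case occurs below the reinfection threshold and not above it, and its advantage is unbounded as the threshold is approached from below.

We have not proved that the optimal cycle is unique, and the slow-turnover analysis omits the boundary case $\hat\beta=\gamma$. It would also be worthwhile to optimize protection jointly with vaccination, and to determine the global optimum for the larger model (18).
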